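# THE KKM THEOREM FOR ARBITRARY SETS AND VARIATIONAL RELATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that arbitrary subsets $A_0,\dots,A_n$ of a simplex which satisfy the KKM covering condition can be renumbered so that
$$A_0\cap \operatorname{cl}\big(A_1\cap \operatorname{cl}(\cdots\cap \operatorname{cl}A_n)\big)\neq\emptyset .$$
The closed and the open KKM theorems are special cases. If any expression in the sets, built from unions, intersections and closures, is nonempty for all such coverings, then this follows formally from our theorem. We then consider closed relations on compact convex sets, with any number of suitably semicontinuous parameter mappings. We determine exactly which orders of quantifiers in the KKM hypothesis guarantee that a variational relation problem of a given type is solvable. In particular, the KKM property assumed in a theorem of Balaj can be deleted. We also obtain two sharp results on fixed points of discontinuous mappings in Euclidean spaces.

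2020 *Mathematics Subject Classification*: 49J53, 54H25, 47H10.

*Key words and phrases*: KKM theorem, Nested intersection, Variational relation problem, Discontinuous mapping.

## 1. Introduction

A variational relation problem, in the sense of Luc [1], asks for a point $x$ which stands in a given relation $R(x,y,z)$ to all admissible $y$, the variable $z$ being a parameter. Let $X$ be a convex set in a topological vector space and let $T:X\multimap Y$ and $P:X\multimap Z$ be set-valued mappings. Balaj [2] distinguishes three problems:

(VRP 1$_a$) Find $\bar x\in X$ such that $\ \forall y\in T(\bar x)\ \ \forall z\in P(\bar x)\ \ R(\bar x,y,z)$.

(VRP 1$_b$) Find $\bar x\in X$ such that $\ \forall y\in T(\bar x)\ \ \exists z\in P(\bar x)\ \ R(\bar x,y,z)$.

(VRP 2) Find $\bar x\in X$ such that $\ \exists z\in P(\bar x)\ \ \forall y\in T(\bar x)\ \ R(\bar x,y,z)$.

The usual tool for such problems is the theorem of Knaster, Kuratowski and Mazurkiewicz [3], which concerns closed sets. Theorem 4.3 of [2], on problem (VRP 2), presents an unusual situation. There $P$ is upper semicontinuous, and the KKM condition is imposed on the sets
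$$Q(y)=\{x\in X: R(x,y,z)\text{ holds for all }z\in P(x)\},$$
which need be neither closed nor open. That theorem also assumes that $x\mapsto\{x\}\times P(x)$ has the KKM property of Chang and Yen [4], as it does when $P$ has acyclic values. This suggests a basic question. What does the KKM condition imply about sets of which nothing else is known?

Such sets need not meet, as $[0,\frac12]$ and $(\frac12,1]$ show. Their closures do meet, but in the situation above this yields only a solution of (VRP 1$_b$). To state the answer, define the *nested intersection* of subsets of a topological space by
$$[A_n]=A_n,\qquad [A_0,A_1,\dots,A_n]=A_0\cap\operatorname{cl}\,[A_1,\dots,A_n].$$
Our results are the following.

(a) The values of any generalized KKM mapping can be linearly ordered so that all their finite nested intersections are nonempty (Theorem 3.2). In dimension $d$ it suffices to take $d$ closures, however many sets there are (Theorem 3.4). There is also a version for several coverings of a simplex (Theorem 3.3).

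(b) Among nonemptiness statements written with unions, intersections and closures, this is the strongest one valid for all KKM coverings of a simplex (Theorem 3.5).

(c) We allow any number of parameters, each quantified universally over a lower semicontinuous mapping or existentially over an upper semicontinuous compact-valued one. For closed relations on compact convex sets we find all orders of quantifiers in the KKM hypothesis which guarantee solvability (Theorems 4.1 and 4.2). No convexity, acyclicity or connectedness is asked of the values. In particular, Theorem 4.3 of [2] holds without the KKM property.

(d) For discontinuous self-mappings of compact convex sets in $\mathbf R^d$, a sharp bound on the minimal displacement and a sharp fixed point criterion hold under hypotheses which compare the points of a neighborhood only with its center (Theorems 5.1 and 5.2).

The closedness assumption has been relaxed before. The KKM theorem for open sets is due to Kim [5] and to Shih and Tan [6]. The transfer closedness of Tian [7] and the intersectional closedness of Luc, Sarabi and Soubeyran [8] allow one to pass from a common point of the closures to a common point of the sets. Our theorem makes no such assumption and produces a special common point of the closures.

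The closest results known to us lie outside KKM theory. A finite partition of a space defines a directed graph, with an arrow from $i$ to $j$ when $A_i$ meets $\operatorname{cl}A_j$. McCord [9], in the transitive case, and Milićević and Scoville [10], in general, identify the weak homotopy type of a finite directed graph with that of its directed clique complex. Such a graph records conditions on pairs of sets. A nested intersection is a simultaneous condition on all of them, and this is what Section 4 needs.

Section 2 collects definitions and elementary facts. The intersection theorems are proved in Section 3. They are applied to variational relation problems in Section 4 and to fixed points in Section 5.

## 2. Preliminaries

All topological spaces are Hausdorff, and index sets $I$ are nonempty. We write $\Delta_n=\operatorname{co}\{e_0,\dots,e_n\}$ for the standard simplex. Subsets $A_0,\dots,A_n$ of $\Delta_n$ form a *KKM covering* if $\operatorname{co}\{e_i:i\in I\}\subseteq\bigcup_{i\in I}A_i$ for every $I\subseteq\{0,\dots,n\}$.

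**Definition 2.1** ([11]). Let $X$ be a convex set and $Y$ a nonempty set. A mapping $Q:Y\multimap X$ is *generalized KKM* if each finite set $\{y_0,\dots,y_n\}\subseteq Y$ has *companion points* $x_0,\dots,x_n\in X$ such that $\operatorname{co}\{x_i:i\in I\}\subseteq\bigcup_{i\in I}Q(y_i)$ for every $I$.

For $S\subseteq Y$ we put $Q_S=\bigcap_{y\in S}Q(y)$, with $Q_\emptyset=X$.

**Definition 2.2** ([4]). Let $X$ be a convex set, $W$ a topological space and $H:X\multimap W$. A mapping $G:X\multimap W$ is *KKM w.r.t.* $H$ if $H(\operatorname{co}S)\subseteq\bigcup_{x\in S}G(x)$ for all nonempty finite $S\subseteq X$. The mapping $H$ has the *KKM property* if, for each such $G$, the sets $\operatorname{cl}G(x)$ have the finite intersection property.

We use the following classical results.

**Lemma 2.1.** (i) ([3]) *The members of a KKM covering of $\Delta_n$ by closed sets have a common point.*

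(ii) (Gale [12]) *If $F^j_0,\dots,F^j_n$ is a KKM covering of $\Delta_n$ by closed sets for each $j=0,\dots,n$, then $\bigcap_jF^j_{\pi(j)}\ne\emptyset$ for some permutation $\pi$.*

**Lemma 2.2.** *Let $A_0,\dots,A_n$ be subsets of a topological space $W$, and put $N_i=[A_i,\dots,A_n]$.*

(i) *$N_i\subseteq A_i$, and $N_i\subseteq\operatorname{cl}N_j$ for $i\le j$.*

(ii) *$[A_0,\dots,A_n]\subseteq\operatorname{cl}\,[A_{i_0},\dots,A_{i_k}]$ whenever $i_0<\dots<i_k$.*

(iii) *In each argument, the nested intersection is increasing and commutes with finite unions.*

(iv) *If $N_0\neq\emptyset$ and a neighborhood $U(w)$ of each $w\in W$ is given, then there are points $w_i\in A_i$ such that $w_j\in U(w_i)$ for all $i\le j$.*

*Proof.* Assertions (i) and (iii) follow from the definition. By (i), $N_{i_r}\subseteq A_{i_r}\cap\operatorname{cl}N_{i_{r+1}}$, so downward induction gives $N_{i_r}\subseteq[A_{i_r},\dots,A_{i_k}]$. Since $N_0\subseteq\operatorname{cl}N_{i_0}$, we obtain (ii).

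For (iv), take the neighborhoods open and choose $w_0\in N_0$. Suppose $w_j\in N_j$ has been chosen in the open set $V=\bigcap_{i\le j}U(w_i)$. As $w_j\in\operatorname{cl}N_{j+1}$, we can choose $w_{j+1}\in N_{j+1}\cap V$. ■

For $P:W\multimap Z$ and $E\subseteq W\times Z$, let $\exists_PE$ be the set of all $w$ such that $(w,z)\in E$ for some $z\in P(w)$. Define $\forall_PE$ in the same way, with "all" in place of "some". The next facts are standard.

**Lemma 2.3.** *Let $W,Z$ be topological spaces, let $E\subseteq W\times Z$ be closed and let $w\in W$.*

(i) *If $P$ is upper semicontinuous at $w$, $P(w)$ is compact and $w\in\operatorname{cl}\exists_PE$, then $w\in\exists_PE$.*

(ii) *If $P$ is lower semicontinuous at $w$ and $w\in\operatorname{cl}\forall_PE$, then $w\in\forall_PE$.*

(iii) *Let $\{E_\nu\}$ be a downward directed family of closed sets. If $w\in\forall_PE_\nu$ for all $\nu$, then $w\in\forall_P\bigcap_\nu E_\nu$. The same holds for $\exists_P$ when $P(w)$ is compact.*

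*Proof.* (i) If the compact set $\{w\}\times P(w)$ misses $E$, so does an open box $U\times V$ containing it. We have $P(w')\subseteq V$ for $w'$ near $w$, so $w\notin\operatorname{cl}\exists_PE$.

(ii) If $z\in P(w)$ and $(w,z)\notin E$, an open box $U\times V$ around $(w,z)$ misses $E$. The set $P(w')$ meets $V$ for $w'$ near $w$, so $w\notin\operatorname{cl}\forall_PE$.

(iii) The first claim is obvious. The second follows from the compactness of $P(w)$. ■

## 3. Existence of Nested Intersections

We first replace arbitrary sets by closed ones in a sequence of increasingly fine layers. As in Cousin's lemma, each layer is a finite covering by neighborhoods of marked points.

**Lemma 3.1.** *Let $W$ be a compact space, $\mathcal A$ a finite family of arbitrary subsets of $W$, $\mathcal C$ a finite family of closed subsets, and $s\ge0$ an integer. There exist closed sets $F_j(A)$, for $A\in\mathcal A$ and $0\le j\le s$, such that for every $C\in\mathcal C$:*

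(i) *if $C$ is covered by a subfamily $\mathcal A'\subseteq\mathcal A$, then $C\subseteq\bigcup_{A\in\mathcal A'}F_j(A)$ for each $j$;*

(ii) *if $j_0<\dots<j_k$, $A_0,\dots,A_k\in\mathcal A$ and $C\cap F_{j_0}(A_0)\cap\dots\cap F_{j_k}(A_k)\ne\emptyset$, then $[C\cap A_0,\dots,C\cap A_k]\ne\emptyset$.*

*Proof.* Let $\mathcal C_0$ consist of the members of $\mathcal C$ and of the closures of all sets $[C\cap A_0,\dots,C\cap A_k]$ with $C\in\mathcal C$, $A_r\in\mathcal A$ and $k\le s$. This family is finite.

Suppose that a finite family $\mathcal C_j$ of closed sets has been defined. Since $W$ is regular, each $t\in W$ has a closed neighborhood $D_j(t)$ which misses every member of $\mathcal C_j$ not containing $t$. Thus
$$B\in\mathcal C_j,\quad B\cap D_j(t)\ne\emptyset\quad\Longrightarrow\quad t\in B.\tag{1}$$
Choose a finite set $M_j\subseteq W$ such that the sets $D_j(t)$, $t\in M_j$, cover $W$, and put
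$$\mathcal C_{j+1}=\mathcal C_j\cup\{D_j(t):t\in M_j\},\qquad F_j(A)=\bigcup_{t\in M_j\cap A}D_j(t).$$

(i) Let $w\in C$, and take $t\in M_j$ with $w\in D_j(t)$. By (1), $t\in C$. Hence $t\in A$ for some $A\in\mathcal A'$, and $w\in F_j(A)$.

(ii) Let $w$ belong to the given intersection. For each $r$ take $t_r\in M_{j_r}\cap A_r$ with $w\in D_{j_r}(t_r)$. By (1), $t_r\in C$. For $r<k$ the set $D_{j_r}(t_r)$ belongs to $\mathcal C_{j_{r+1}}$ and meets $D_{j_{r+1}}(t_{r+1})$ at $w$. So (1) also gives
$$t_{r+1}\in D_{j_r}(t_r).\tag{2}$$

Put $N_r=[C\cap A_r,\dots,C\cap A_k]$. Clearly $t_k\in N_k$. Suppose that $t_{r+1}\in N_{r+1}$. By (2), the set $\operatorname{cl}N_{r+1}\in\mathcal C_0$ meets $D_{j_r}(t_r)$, so by (1) it contains $t_r$. Therefore $t_r\in N_r$. By downward induction, $t_0\in N_0$. ■

The next theorem transfers covering theorems from closed sets to arbitrary ones.

**Theorem 3.1.** *Let $A_0,\dots,A_n$ be arbitrary subsets of a compact space $W$, and let $\mathcal C$ be a finite family of closed subsets of $W$. There exist closed sets $G_0,\dots,G_n$ such that for every $C\in\mathcal C$ and every $I\subseteq\{0,\dots,n\}$:*

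(i) *if $C\subseteq\bigcup_{i\in I}A_i$, then $C\subseteq\bigcup_{i\in I}G_i$;*

(ii) *if $C\cap\bigcap_{i\in I}G_i\neq\emptyset$, then the sets $C\cap A_i$, $i\in I$, taken in some order, have a nonempty nested intersection.*

*Proof.* Apply Lemma 3.1 with $s=n(n+1)$. Let $G_i$ be the set of points which lie in $F_j(A_i)$ for at least $n+1$ values of $j$. This set is closed.

In case (i), let $w\in C$. For each of the $n(n+1)+1$ values of $j$ there is $i\in I$ with $w\in F_j(A_i)$. Since $|I|\le n+1$, some $i$ occurs at least $n+1$ times, and then $w\in G_i$.

In case (ii), let $w$ belong to the intersection. Each $i\in I$ admits at least $n+1\ge|I|$ values of $j$ with $w\in F_j(A_i)$. We can therefore choose such values $j(i)$ pairwise distinct. Order $I$ by increasing $j(i)$ and use Lemma 3.1(ii). ■

**Theorem 3.2.** *Let $X$ be a nonempty convex set in a topological vector space. Assume that one of the following conditions holds:*

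(a) *$Q:Y\multimap X$ is a generalized KKM mapping;*

(b) *$Y=X$ and $Q:X\multimap W$ is KKM w.r.t. a mapping $H$ which is upper semicontinuous, has nonempty compact values and has the KKM property.*

*Then there is a linear order on $Y$ such that*
$$[Q(y_0),\dots,Q(y_n)]\neq\emptyset\quad\text{whenever }y_0<\dots<y_n.\tag{3}$$
*If moreover $\operatorname{cl}Q(y)$ is compact for some $y\in Y$, then the closures of all the sets in (3) have a common point.*

*Proof.* Let $S=\{y_0,\dots,y_n\}\subseteq Y$. In case (a), take companion points $x_i$ and put $C_I=\operatorname{co}\{x_i:i\in I\}$. In case (b), put $C_I=H(\operatorname{co}\{y_i:i\in I\})$. All these sets are compact.

Apply Theorem 3.1 in the space $K=C_{\{0,\dots,n\}}$ to the sets $K\cap Q(y_i)$ and the family $\{C_I\}$. We obtain compact sets $G_i\subseteq K$ with $C_I\subseteq\bigcup_{i\in I}G_i$ for all $I$.

The sets $G_i$ have a common point. In case (a), apply Lemma 2.1(i) to their preimages under the map $\sum\lambda_ie_i\mapsto\sum\lambda_ix_i$. In case (b), apply the KKM property to the mapping which equals $G_i$ at $y_i$ and $W$ elsewhere. By Theorem 3.1(ii) with $C=K$, some ordering of $S$ gives a nonempty nested intersection.

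The linear orders on $Y$ form a closed subset of the compact space $\{0,1\}^{Y\times Y}$. Those whose restriction to $S$ gives a nonempty nested intersection form a nonempty closed set $\mathcal O_S$. By Lemma 2.2(ii), $\mathcal O_{S\cup S'}\subseteq\mathcal O_S\cap\mathcal O_{S'}$. Hence some order belongs to every $\mathcal O_S$, which proves (3).

Again by Lemma 2.2(ii), the closures of the sets in (3) have the finite intersection property. This gives the last assertion. ■

For a KKM covering of $\Delta_n$, Theorem 3.2 is the statement displayed in the abstract. The following consequence is the form used for variational relations.

**Corollary 3.1.** *Let $X$ be as above and let $Q:Y\multimap X$ be generalized KKM. Suppose that a closed set $C(S)\subseteq X$ is given for each finite $S\subseteq Y$, that $C(\emptyset)=X$, and that*
$$Q(y)\cap C(S)\subseteq C(S\cup\{y\})\quad\text{for all }y\text{ and }S.\tag{4}$$
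*Then every $C(S)$ is nonempty.*

*Proof.* By (4) and downward induction on $r$, we have $[Q(y_r),\dots,Q(y_n)]\subseteq C(\{y_r,\dots,y_n\})$. Now use (3). ■

**Corollary 3.2.** *Let $X$ be as above and let $Q:Y\multimap X$ be generalized KKM. Assume that each $x\in X$ satisfies one of the following conditions, which may depend on $x$:*

(i) *$x\in Q(y)$ whenever $x\in\operatorname{cl}Q(y)$;*

(ii) *$Q(y)$ is a neighborhood of $x$ in $X$ whenever $x\in Q(y)$.*

*Then the values of $Q$ have the finite intersection property.*

*Proof.* Under either condition, a point of $Q(y)\cap\operatorname{cl}Q_S$ belongs to $\operatorname{cl}Q_{S\cup\{y\}}$. Apply Corollary 3.1 with $C(S)=\operatorname{cl}Q_S$. ■

The closed and the open KKM theorems are the cases in which the same condition holds at every point. When several coverings are given, the order in which they are nested can be prescribed.

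**Theorem 3.3.** *For $j=0,\dots,n$ let $A^j_0,\dots,A^j_n$ be a KKM covering of $\Delta_n$ by arbitrary sets. Then $[A^0_{\pi(0)},A^1_{\pi(1)},\dots,A^n_{\pi(n)}]\ne\emptyset$ for some permutation $\pi$.*

*Proof.* Apply Lemma 3.1 with $s=n$, with $\mathcal A$ the family of all the sets $A^j_i$, and with $\mathcal C$ the family of faces of $\Delta_n$. For each $j$ the closed sets $F_j(A^j_i)$, $0\le i\le n$, form a KKM covering. By Lemma 2.1(ii), $\bigcap_jF_j(A^j_{\pi(j)})\ne\emptyset$ for some $\pi$. Lemma 3.1(ii) with $C=\Delta_n$ completes the proof. ■

**Remark 3.1.** (a) Gale's conclusion remains true when one covering is arbitrary and each of the others is either open or closed. To see this, put the open coverings first and the closed ones last in Theorem 3.3. When none is open, this is known from fair division with one secret preference (see [13]).

(b) Theorem 3.1 applies in the same way to any theorem which derives, from finitely many covering conditions on closed subsets of a compact space, that one of certain subfamilies has a common point. For instance, Shapley's KKMS theorem [14] holds for arbitrary sets, with the conclusion that some balanced subfamily has, in some order, a nonempty nested intersection.

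In finite dimension the number of closures does not depend on the number of sets.

**Theorem 3.4.** *Let $X\subseteq\mathbf R^d$ be convex and let $Q:Y\multimap X$ be generalized KKM. Then $Y$ is the disjoint union of sets $Y_0,\dots,Y_d$, some possibly empty, such that*
$$[Q_{S\cap Y_0},\dots,Q_{S\cap Y_d}]\ne\emptyset\quad\text{for every finite }S\subseteq Y.$$

*Proof.* The partitions correspond to the points of the compact space $\{0,\dots,d\}^Y$. Those which work for a given finite $S$ form a closed set, which decreases as $S$ grows. It therefore suffices to treat one set $S=\{y_0,\dots,y_n\}$.

Let $x_0,\dots,x_n$ be its companion points. For $x\in X$ and a possibly empty $J\subseteq\{0,\dots,n\}$, put
$$J(x)=\{i:x\notin Q(y_i)\},\qquad B_J=\{x\in X:J(x)=J\},\qquad K_J=\operatorname{co}\{x_i:i\in J\}.$$
By Definition 2.1, $x\notin K_{J(x)}$ for every $x$.

Define $Q':X\multimap X$ by $Q'(u)=\{x:u\notin K_{J(x)}\}$. If $x\in\operatorname{co}\{u_0,\dots,u_k\}$, the convex set $K_{J(x)}$ cannot contain every $u_r$. Hence $Q'$ is generalized KKM, each point being its own companion.

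Choose a finite set $M\subseteq X$ which meets every nonempty intersection of sets $K_J$. By Theorem 3.2 we can write $M=\{u_0,\dots,u_s\}$ with $[Q'(u_0),\dots,Q'(u_s)]\ne\emptyset$. The set $Q'(u_r)$ is the union of the $B_J$ with $u_r\notin K_J$. So Lemma 2.2(iii) gives $J_0,\dots,J_s$ such that
$$u_r\notin K_{J_r}\ \text{ for all }r,\qquad [B_{J_0},\dots,B_{J_s}]\ne\emptyset .$$

The set $\bigcap_rK_{J_r}$ misses $M$, so it is empty. By Helly's theorem there are $r_0<\dots<r_e$, with $e\le d$, such that $\bigcap_qK_{J_{r_q}}=\emptyset$. In particular, no index $i$ belongs to all the sets $J_{r_q}$. Place $y_i$ in a block $Y_q$ for which $i\notin J_{r_q}$.

Then $B_{J_{r_q}}\subseteq Q_{S\cap Y_q}$ for $q\le e$, and $Q_{S\cap Y_q}=X$ for $q>e$. The conclusion follows from Lemma 2.2(ii) and (iii). ■

We now show that the nested intersection is the best possible conclusion. By a *term* we mean an expression formed from $n+1$ set variables by finitely many unions, intersections and closures.

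**Theorem 3.5.** *For a term $t$ the following are equivalent:*

(i) *$t(A_0,\dots,A_n)\ne\emptyset$ for every KKM covering of $\Delta_n$;*

(ii) *$t(B_0,\dots,B_n)\neq\emptyset$ whenever $B_0,\dots,B_n$ are subsets of a topological space which have, in some order, a nonempty nested intersection.*

*Moreover, each of the $(n+1)!$ orders is, for a suitable KKM covering, the only one which gives a nonempty nested intersection.*

*Proof.* Theorem 3.2 shows that (ii) implies (i). For the other assertions we may renumber the variables and the vertices simultaneously, so it suffices to consider the natural order.

Let $L_i$ be the set of points of $\Delta_n$ whose first maximal barycentric coordinate has index $i$. These sets partition $\Delta_n$ and form a KKM covering. On $\operatorname{cl}L_j$ the $j$th coordinate is maximal, so
$$L_i\cap\operatorname{cl}L_j\neq\emptyset\quad\Longrightarrow\quad i\le j.\tag{5}$$
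By (5), no order other than the natural one can give a nonempty nested intersection. Together with Theorem 3.2, this proves the last assertion.

Assume (i), and let $[B_0,\dots,B_n]\ne\emptyset$. Then all the sets $N_i=[B_i,\dots,B_n]$ are nonempty. We claim that for every term $\tau$,
$$\tau(L_0,\dots,L_n)\cap L_i\ne\emptyset\quad\Longrightarrow\quad N_i\subseteq\tau(B_0,\dots,B_n).\tag{6}$$
For a variable this holds because the sets $L_i$ are disjoint and $N_i\subseteq B_i$. Property (6) clearly passes to unions and intersections of terms.

Suppose that $\tau$ satisfies (6) and that $\operatorname{cl}\tau(L)$ meets $L_i$. Then $\operatorname{cl}(\tau(L)\cap L_j)$ meets $L_i$ for some $j$. By (5), $i\le j$, and by (6), $N_j\subseteq\tau(B)$. Hence $N_i\subseteq\operatorname{cl}N_j\subseteq\operatorname{cl}\tau(B)$. This proves the claim.

By (i), $t(L)$ meets some $L_i$. So $t(B)\supseteq N_i\ne\emptyset$. ■

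**Remark 3.2.** (a) The disjoint sets $L_i$ also show that $d+1$ blocks are needed in Theorem 3.4.

(b) For convex subsets $Q(y)$ of $\mathbf R^d$, condition (3) is equivalent to the generalized KKM condition. Indeed, given $y_0<\dots<y_n$, choose $x_i$ in the relative interior of the convex set $N_i=[Q(y_i),\dots,Q(y_n)]$. Consider a convex combination of these points, and let $j$ be the last index with positive weight. All the points used lie in $\operatorname{cl}N_j$, so the combination lies in $N_j\subseteq Q(y_j)$. For closed values, the corresponding characterization by the finite intersection property is due to Chang and Zhang [11].

## 4. Existence of Solutions to Variational Relation Problems

Let $X$ be a nonempty convex set in a topological vector space, $Y$ a nonempty set and $Z_1,\dots,Z_m$ topological spaces. Let $T:X\multimap Y$, and let
$$P_j:X\times Z_1\times\dots\times Z_{j-1}\multimap Z_j\qquad(1\le j\le m)$$
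have nonempty values. Let $R(x,y,z)$ be a relation, where $z=(z_1,\dots,z_m)$. A quantifier on $z_j$ always ranges over $P_j(x,z_1,\dots,z_{j-1})$.

For $\mathsf q\in\{\forall,\exists\}^m$ and $0\le k\le m$ we consider the problem

(VRP $\mathsf q,k$) Find $x\in X$ such that
$$\mathsf q_1z_1\cdots\mathsf q_kz_k\ \ \forall y\in T(x)\ \ \mathsf q_{k+1}z_{k+1}\cdots\mathsf q_mz_m\ \ R(x,y,z).$$

For $m=1$, the pairs $(\forall,0)$, $(\exists,0)$ and $(\exists,1)$ give (VRP 1$_a$), (VRP 1$_b$) and (VRP 2).

**Definition 4.1.** Let $\mathsf p\in\{\forall,\exists\}^m$ and $0\le l\le m$. The relation $R$ is *generalized KKM of type* $(\mathsf p,l)$ if each finite set $\{y_0,\dots,y_n\}\subseteq Y$ has companion points $x_0,\dots,x_n\in X$ such that, for every $I$ and every $x\in\operatorname{co}\{x_i:i\in I\}$,
$$\mathsf p_1z_1\cdots\mathsf p_lz_l\ \ \exists i\in I\ \ \mathsf p_{l+1}z_{l+1}\cdots\mathsf p_mz_m\ \ R(x,y_i,z).$$
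The word "generalized" is dropped if $Y=X$ and $x_i=y_i$.

For $m=1$ and $l=0$ this is Definition 3.1 of [2].

We say that $(\mathsf p,l)$ *dominates* $(\mathsf q,k)$ if, for every $j$,
$$\big(\,j\le k\ \text{ or }\ \mathsf q_j=\forall\,\big)\quad\Longrightarrow\quad\big(\,j>l\ \text{ and }\ \mathsf p_j=\forall\,\big).\tag{7}$$
In words, a parameter which is universal in the problem, or is chosen before $y$, must be universal in the KKM condition and must come after the index $i$.

**Theorem 4.1.** *Assume that:*

(i) *$T$ has open fibers, and $R$ is closed in $(x,z)$ for each $y$;*

(ii) *$P_j$ is upper semicontinuous with compact values if $\mathsf q_j=\exists$, and lower semicontinuous if $\mathsf q_j=\forall$;*

(iii) *$R$ is generalized KKM of a type which dominates $(\mathsf q,k)$;*

(iv) *$X$ is compact or, more generally, for some finite $S_0\subseteq Y$ the problem with $T(x)\cap S_0$ in place of $T(x)$ has a compact solution set.*

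*Then problem* (VRP $\mathsf q,k$) *has a solution.*

*Proof.* Let $\Pi_j$ be the operation $\exists_{P_j}$ or $\forall_{P_j}$, according to $\mathsf q_j$. By (ii) and Lemma 2.3, it preserves closedness and commutes with intersections of downward directed families of closed sets.

For $y\in Y$ define a closed subset of $X\times Z_1\times\dots\times Z_k$ by
$$E_y=\{(x,z_1,\dots,z_k):y\notin T(x)\}\ \cup\ \Pi_{k+1}\cdots\Pi_m\{(x,z):R(x,y,z)\}.$$
For $S\subseteq Y$ put
$$C(S)=\Pi_1\cdots\Pi_k\bigcap_{y\in S}E_y .$$
This is the solution set of the problem with $T(x)\cap S$ in place of $T(x)$. It is closed and decreases as $S$ grows. Also $C(\emptyset)=X$, and
$$C(Y)=\bigcap\{C(S):S\subseteq Y\text{ finite}\}.\tag{8}$$
By (iv), it suffices to prove that $C(S)\ne\emptyset$ for finite $S$.

Call $(z_1,\dots,z_k)$ *admissible at* $x$ if $z_j\in P_j(x,z_1,\dots,z_{j-1})$ for all $j\le k$. Define
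$$Q(y)=\{x\in X:(x,z_1,\dots,z_k)\in E_y\text{ for every tuple admissible at }x\}.$$

We check that $Q$ is generalized KKM. Let $(\mathsf p,l)$ be the type in (iii). Since the mappings $P_j$ have nonempty values, the formula in Definition 4.1 stays true if we replace $\mathsf p_j$ by $\exists$ for every $j>k$ with $\mathsf q_j=\exists$. By (7), these indices include all $j\le l$, and the remaining quantifiers are universal. We can then move $\exists i$ to the front, and we obtain
$$\exists i\in I\ \ \forall z_1\cdots\forall z_k\ \ \mathsf q_{k+1}z_{k+1}\cdots\mathsf q_mz_m\ \ R(x,y_i,z).$$
Thus $x\in Q(y_i)$ for some $i\in I$.

Whether $x$ belongs to $\Pi_1\cdots\Pi_kE$ depends only on which tuples admissible at $x$ give points of $E$. If $x\in Q(y)$, intersecting $E$ with $E_y$ removes none of these points. Hence (4) holds, and Corollary 3.1 completes the proof. ■

If no existential quantifier precedes $y$, the sets $Q(y)$ are closed and the classical KKM theorem suffices, as in Theorem 3.2 of [2]. In the remaining cases they need not be closed, and this is where Section 3 is used. Condition (7) is also necessary.

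**Theorem 4.2.** *If $(\mathsf p,l)$ does not dominate $(\mathsf q,k)$, then there are data with $X=Y=[0,1]$ and finite spaces $Z_j$ such that conditions* (i), (ii) *and* (iv) *of Theorem 4.1 hold, $R$ is KKM of type $(\mathsf p,l)$, and* (VRP $\mathsf q,k$) *has no solution.*

*Proof.* Let $j$ violate (7). Take $T(x)=Y$ and $Z_j=\{-1,1\}$, and let the other parameter spaces be singletons. Let $R(x,y,z)$ mean $z_j(y-x)\ge0$.

If $\mathsf q_j=\forall$, put $P_j(x)=Z_j$. If $\mathsf q_j=\exists$, in which case $j\le k$, put
$$P_j(x)=\{\zeta\in\{-1,1\}:\zeta\,(x-\tfrac12)\ge0\}.\tag{9}$$
Conditions (i), (ii) and (iv) are clear.

If $x\in\operatorname{co}\{y_i:i\in I\}$, then for each $z_j$ there is $i\in I$ with $R(x,y_i,z)$. This gives the KKM condition in each of the forms $\forall z_j\exists i$, $\exists z_j\exists i$ and $\exists i\exists z_j$. The remaining form $\exists i\forall z_j$ does not occur, because $j$ violates (7).

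The inequality $z_j(y-x)\ge0$ holds for all $y$ only when $(x,z_j)$ is $(0,1)$ or $(1,-1)$. If $\mathsf q_j=\forall$, no $x$ serves both values of $z_j$. If $\mathsf q_j=\exists$, neither pair belongs to the graph of (9). So there is no solution. ■

The next statement is Theorem 4.3 of [2] with the assumption on the KKM property deleted.

**Corollary 4.1.** *Let $Y=X$, let $Z$ be a topological space and let $P:X\multimap Z$. Assume that:*

(i) *$P$ is upper semicontinuous and its values are nonempty and compact;*

(ii) *$R$ is closed in $(x,z)$ and is KKM of type $(\forall,0)$;*

(iii) *$X$ contains a compact set $K_0$ and a nonempty compact convex set $K_1$ such that, whenever $x\in X\setminus K_0$ and $z\in P(x)$, the relation $R(x,y,z)$ fails for some $y\in K_1$.*

*Then problem* (VRP 2), *with $T(x)=X$, has a solution.*

*Proof.* For finite $S\subseteq X$ the set $K=\operatorname{co}(K_1\cup S)$ is compact. Theorem 4.1, applied on $K$, gives $x\in K$ and $z\in P(x)$ such that $R(x,y,z)$ holds for all $y\in K$. By (iii), $x\in K_0$. So every closed set $C(S)$, with $S$ finite, meets the compact set $K_0$. The conclusion follows from (8). ■

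**Example 1.** Let $X=Y=[0,1]$ and let $P$ be the mapping (9). Let $R(x,y,-1)$ mean $y\le x$, and let $R(x,y,1)$ mean $(x-\frac12)(y-x)\ge0$. Corollary 4.1 applies, and the only solution of (VRP 2) is $\bar x=\frac12$ with $z=1$. Problem (VRP 1$_a$) has no solution. Theorem 4.3 of [2] does not apply, since the two components of the graph of $P$ show that $x\mapsto\{x\}\times P(x)$ lacks the KKM property.

**Remark 4.1.** The proof given in [2] uses only the weaker KKM condition of type $(\forall,1)$. For that type some further assumption on $P$ is indispensable, by Theorem 4.2.

The full strength of Theorem 3.2 lets the kind of semicontinuity vary from point to point.

**Theorem 4.3.** *Let $X$ be compact, let $Z$ be a topological space and let $P:X\multimap Z$ have nonempty values. Assume that:*

(i) *$T$ has open fibers, and $R$ is closed in $(x,z)$ and generalized KKM of type $(\forall,0)$;*

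(ii) *at each $x\in X$, either $P$ is lower semicontinuous, or $P$ is upper semicontinuous and $P(x)$ is compact.*

*Then problem* (VRP 2) *has a solution.*

*Proof.* Put
$$E_y=\{(x,z):y\notin T(x)\text{ or }R(x,y,z)\},\qquad Q(y)=\forall_PE_y,\qquad C(S)=\exists_P\bigcap_{y\in S}E_y .$$
As before, $Q$ is generalized KKM and (4) holds, but now $C(S)$ need not be closed. Order $Y$ by Theorem 3.2. For nonempty finite $S$, let $N(S)$ be the corresponding nested intersection.

We prove by induction on $|S|$ that $\operatorname{cl}N(S)\subseteq C(S)$. By (4) and the induction hypothesis, $N(S)\subseteq C(S)$. Let $x\in\operatorname{cl}N(S)$. If $P$ is upper semicontinuous at $x$ and $P(x)$ is compact, then $x\in C(S)$ by Lemma 2.3(i). Otherwise $P$ is lower semicontinuous at $x$. Since $x\in\operatorname{cl}Q(y)$ for each $y\in S$, Lemma 2.3(ii) gives $x\in Q_S\subseteq C(S)$.

By Theorem 3.2, some $\bar x$ belongs to every $\operatorname{cl}N(S)$. If $P(\bar x)$ is compact, then $\bar x\in C(Y)$ by Lemma 2.3(iii). If not, $P$ is lower semicontinuous at $\bar x$, and $\bar x\in Q_Y\subseteq C(Y)$. ■

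## 5. Existence of Fixed Points for Discontinuous Mappings

For a mapping $f$ defined on a subset of a Hilbert space, with values in that space, put
$$\delta(f)=\sup_x\inf_U\sup_{x'\in U}\|f(x')-f(x)\|,\qquad \omega(f)=\sup_x\inf_U\operatorname{diam}f(U),$$
where $U$ runs over the relative neighborhoods of $x$. We have $\delta(f)\le\omega(f)\le2\delta(f)$, and the sign function shows that the factor $2$ is attained.

For self-mappings of a compact convex set, Klee [15] bounded $\inf_x\|x-f(x)\|$ by $\omega(f)$, and Cromme and Diener [16] bounded it by $\delta(f)$ in finite dimension. Adams and Frick [17] recently obtained the sharp bound $\omega(f)\sqrt{d/(2d+2)}$ on the Euclidean $d$-ball. We show that their constant is valid with $\delta(f)$ in place of $\omega(f)$. The tool is a variational inequality for discontinuous operators.

**Lemma 5.1.** *Let $X\subseteq\mathbf R^d$ be nonempty, compact and convex. Let $h:X\to\mathbf R^d$ be continuous, let $p:X\to\mathbf R^d$ be any mapping with finitely many values, and let $U(x)$ be a neighborhood of $x$ for each $x\in X$. Then there are $x_0,\dots,x_k\in X$ and $w\in\operatorname{co}\{p(x_0),\dots,p(x_k)\}$ such that $x_j\in U(x_i)$ for $i\le j$ and*
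$$\langle w+h(x_k),\,y-x_k\rangle\le0\quad\text{for all }y\in X.$$

*Proof.* Let $p_0,\dots,p_n$ be the values of $p$, and put $A_i=p^{-1}(p_i)$. Let $C_I$ be the set of $x\in X$ for which some $w\in\operatorname{co}\{p_i:i\in I\}$ satisfies $\langle w+h(x),y-x\rangle\le0$ for all $y\in X$. This set is closed. Apply Theorem 3.1 with $\mathcal C$ consisting of $X$ and the sets $C_I$. The resulting closed sets $G_i$ cover $X$.

Let $\rho$ be the metric projection onto $X$. Kakutani's theorem applies to the self-mapping
$$(x,w)\mapsto\{\rho(x+w+h(x))\}\times\operatorname{co}\{p_i:x\in G_i\}$$
of $X\times\operatorname{co}\{p_0,\dots,p_n\}$. At a fixed point we have $x\in C_I\cap\bigcap_{i\in I}G_i$, where $I=\{i:x\in G_i\}$.

Theorem 3.1(ii) and Lemma 2.2(iv) now give points $x_0,\dots,x_k$, one from each set $C_I\cap A_i$ with $i\in I$, which satisfy the required neighborhood conditions. Since $x_k\in C_I$, the proof is complete. ■

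**Theorem 5.1.** *Let $X$ be a nonempty convex subset of a real Hilbert space, and let $f:X\to X$ be any mapping with $f(X)$ totally bounded. Then*
$$\inf_{x\in X}\|x-f(x)\|\le\kappa\,\delta(f),$$
*where $\kappa=\sqrt{d/(2d+2)}$ if $X$ has finite dimension $d$, and $\kappa=1/\sqrt2$ otherwise.*

*Proof.* Let $\varepsilon>0$. Choose $p:X\to f(X)$ with finitely many values and $\|p-f\|<\varepsilon$. Choose neighborhoods $U(x)$ whose points $x'$ satisfy $\|x'-x\|<\varepsilon$ and $\|f(x')-f(x)\|<\delta(f)+\varepsilon$.

Apply Lemma 5.1 on the polytope $\operatorname{co}p(X)$, with $h(x)=-x$. Taking $y=w$ gives $x_k=w=\sum\lambda_ip(x_i)$, a convex combination. In dimension $d$, Carathéodory's theorem lets us assume that at most $d+1$ weights are nonzero, so that $\sum\lambda_i^2\ge1/(d+1)$.

Any two of the points $p(x_i)$ are within $\delta(f)+3\varepsilon$ of each other. The computation behind Jung's theorem gives
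$$\sum_i\lambda_i\|p(x_i)-x_k\|^2=\frac12\sum_{i,j}\lambda_i\lambda_j\|p(x_i)-p(x_j)\|^2\le\frac{1-\sum_i\lambda_i^2}{2}\,(\delta(f)+3\varepsilon)^2\le\kappa^2(\delta(f)+3\varepsilon)^2 .$$
Hence $\|p(x_i)-x_k\|\le\kappa(\delta(f)+3\varepsilon)$ for some $i$. For this $i$,
$$\|f(x_i)-x_i\|\le\kappa(\delta(f)+3\varepsilon)+2\varepsilon .$$
Let $\varepsilon\to0$. ■

Herings, van der Laan, Talman and Yang [18], for polytopes, and Bich [19], for compact convex sets in $\mathbf R^d$, proved that $f$ has a fixed point if, near each nonfixed point, any two displacements $f(x')-x'$ and $f(x'')-x''$ have a nonnegative inner product. The next theorem requires a comparison only with the center of the neighborhood, and it permits obtuse angles.

**Theorem 5.2.** *Let $X\subseteq\mathbf R^d$ be nonempty, compact and convex, let $f:X\to X$, and put $v(x)=f(x)-x$. Let $0\le c<1/d$. Assume that each $x$ with $v(x)\ne0$ has a neighborhood in $X$ whose points $x'$ satisfy*
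$$\langle v(x),v(x')\rangle\ge-c\,\|v(x)\|\,\|v(x')\|.\tag{10}$$
*Then $f$ has a fixed point.*

*Proof.* Suppose not, and put $u=v/\|v\|$. Let $\varepsilon>0$. Choose a mapping $p$ whose values are finitely many unit vectors, with $\|p-u\|<\varepsilon$. Choose neighborhoods $U(x)$ on which (10) holds and $\|x'-x\|<\varepsilon\|v(x)\|$.

Apply Lemma 5.1 with $h=0$, and note that $\|w\|\le1$. Taking $y=f(x_i)$ gives
$$\langle w,v(x_i)\rangle\le\langle w,x_k-x_i\rangle\le\varepsilon\|v(x_i)\|.$$
So $\langle w,p(x_i)\rangle\le2\varepsilon$ for every $i$, and therefore $\|w\|^2\le2\varepsilon$.

Write $w=\sum\lambda_ip(x_i)$ as a convex combination with at most $d+1$ nonzero weights, and put $w'=\sum\lambda_iu(x_i)$. Then $\|w'\|\le\sqrt{2\varepsilon}+\varepsilon$. On the other hand, (10) applies to every pair $x_i,x_j$ with $i<j$, so
$$\|w'\|^2\ge(1+c)\sum_i\lambda_i^2-c\ge\frac{1-cd}{d+1}>0 .$$
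For small $\varepsilon$ this is a contradiction. ■

**Example 2.** Both theorems are sharp in every dimension $d\ge1$. Take unit vectors $a_0,\dots,a_d\in\mathbf R^d$ with $\langle a_i,a_j\rangle=-1/d$ for $i\neq j$, and let $X$ be the simplex $\{x:\langle a_i,x\rangle\ge-1\text{ for all }i\}$. Since $\sum a_i=0$, for each $x$ we can choose an index $i(x)$ with $\langle a_{i(x)},x\rangle\ge0$.

As in [17], put $f(x)=-a_{i(x)}$. Then $\|x-f(x)\|\ge1$ for all $x$, while $\delta(f)\le\sqrt{2+2/d}=1/\kappa$. So $\kappa$ cannot be lowered in Theorem 5.1.

The mapping $g(x)=x-a_{i(x)}$ also sends $X$ into $X$. It satisfies (10) with $c=1/d$ and has no fixed point. So the bound on $c$ in Theorem 5.2 cannot be relaxed.

## References

1. D. T. Luc, An abstract problem in variational analysis, *J. Optim. Theory Appl.*, **138** (2008), 65-76.

2. M. Balaj, Three types of variational relation problems, *Taiwanese J. Math.*, **17** (2013), 47-61.

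3. B. Knaster, C. Kuratowski and S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe, *Fund. Math.*, **14** (1929), 132-137.

4. T. H. Chang and C. L. Yen, KKM property and fixed point theorems, *J. Math. Anal. Appl.*, **203** (1996), 224-235.

5. W. K. Kim, Some applications of the Kakutani fixed point theorem, *J. Math. Anal. Appl.*, **121** (1987), 119-122.

6. M. H. Shih and K. K. Tan, Covering theorems of convex sets related to fixed-point theorems, in: *Nonlinear and Convex Analysis*, Dekker, New York, 1987, 235-244.

7. G. Tian, Generalizations of the FKKM theorem and the Ky Fan minimax inequality, with applications to maximal elements, price equilibrium, and complementarity, *J. Math. Anal. Appl.*, **170** (1992), 457-471.

8. D. T. Luc, E. Sarabi and A. Soubeyran, Existence of solutions in variational relation problems without convexity, *J. Math. Anal. Appl.*, **364** (2010), 544-555.

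9. M. C. McCord, Singular homology groups and homotopy groups of finite topological spaces, *Duke Math. J.*, **33** (1966), 465-474.

10. N. Milićević and N. A. Scoville, A McCord-type theorem for pseudotopological spaces and directed graphs, arXiv:2409.01370.

11. S. S. Chang and Y. Zhang, Generalized KKM theorem and variational inequalities, *J. Math. Anal. Appl.*, **159** (1991), 208-223.

12. D. Gale, Equilibrium in a discrete exchange economy with money, *Internat. J. Game Theory*, **13** (1984), 61-64.

13. M. Asada, F. Frick, V. Pisharody, M. Polevy, D. Stoner, L. H. Tsang and Z. Wellner, Fair division and generalizations of Sperner- and KKM-type results, *SIAM J. Discrete Math.*, **32** (2018), 591-610.

14. L. S. Shapley, On balanced games without side payments, in: *Mathematical Programming*, Academic Press, New York, 1973, 261-290.

15. V. Klee, Stability of the fixed-point property, *Colloq. Math.*, **8** (1961), 43-46.

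16. L. J. Cromme and I. Diener, Fixed point theorems for discontinuous mapping, *Math. Programming*, **51** (1991), 257-267.

17. H. Adams and F. Frick, An optimal Brouwer's fixed point theorem for discontinuous functions, arXiv:2512.14934.

18. P. J. J. Herings, G. van der Laan, D. Talman and Z. Yang, A fixed point theorem for discontinuous functions, *Oper. Res. Lett.*, **36** (2008), 89-93.

19. P. Bich, An answer to a question by Herings et al., *Oper. Res. Lett.*, **36** (2008), 525-526.
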